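# Necessary and Sufficient Conditions on Tails, Mixing, and Memory for Stability of LMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let the regressors of the LMS algorithm be produced by passing a strongly mixing source through a time-varying linear filter. We ask how the tail of the source, its mixing rate, and the memory of the filter can be traded against one another if persistent excitation is to imply exponential stability in every $L_p$ for small step-sizes. For signal classes specified by a monotone bound on each of the three, we give a necessary and sufficient condition. When it fails, the class contains a persistently exciting nonstationary signal for which high moments are unbounded at every step-size. For tails $\exp(-t^\rho)$, mixing rate $\exp(-m^\gamma)$, and filter weights of order $j^{-\beta}$ with $\beta>1$, the condition is $\gamma>1$ and $1/\rho+1/\gamma\le\beta$. For Gaussian tails, a mixing rate suffices for all uniformly stable filters exactly when it is eventually at most $\exp(-cm^2)$ for some $c>0$.

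**Index Terms**—Exponential stability, linear processes, LMS algorithm, strong mixing, unbounded signals.

## I. INTRODUCTION

### A. The Contribution

Errors in the least mean squares (LMS) recursion

$$x_{k+1}=x_k+\mu\phi_k(y_k-\phi_k^Tx_k) \tag{1}$$

are propagated by the matrices

$$\Phi_\mu(l,k)=(I-\mu\phi_l\phi_l^T)\cdots(I-\mu\phi_{k+1}\phi_{k+1}^T).$$

Call the signal $\{\phi_k\}$ *stabilizing* if for every $p\ge1$ there are $M,c,\mu^*>0$ such that

$$[E\|\Phi_\mu(l,k)\|^p]^{1/p}\le Me^{-c\mu(l-k)},\qquad l\ge k\ge0,\quad 0<\mu<\mu^*. \tag{2}$$

Guo, Ljung, and Wang [1] studied this property for signals

$$\phi_k=\sum_{j=-\infty}^\infty A(k,j)\varepsilon_{k-j}+\xi_k,\qquad \sum_j\sup_k\|A(k,j)\|<\infty, \tag{3}$$

with deterministic $A(k,j)$ and bounded deterministic $\xi_k$. They proved that (2) is equivalent to the excitation condition

$$\sum_{i=k+1}^{k+h}E[\phi_i\phi_i^T]\ge\delta I\quad\text{for some } h,\delta>0\text{ and all }k\ge0, \tag{4}$$

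provided that the source $\{\varepsilon_k\}$ is $\varphi$-mixing and, for some $c,C>0$ and every finite set $S$,

$$E\exp\Big(c\sum_{k\in S}\|\varepsilon_k\|^2\Big)\le Ce^{C|S|}. \tag{5}$$

The introduction of [1] describes these hypotheses as a restriction on the tail of the source and a restriction on the rate at which its dependence decays. In the theorem the two are merged into (5), and no rate appears. The decay of the filter plays no role beyond summability. What do these three ingredients actually have to satisfy, and how much of one can be exchanged for another?

To make the question precise, we prescribe one monotone bound for each:

- *memory:* $\|A(k,j)\|\le a_{|j|}$;
- *tail:* $P(\|\varepsilon_k\|\ge t)\le e^{-U(t)}$;
- *dependence:* the strong mixing coefficients of the source satisfy $\alpha(m)\le e^{-w(m)}$.

The answer is a test on rectangular pulses. To a pulse of length $n$ and height $t$ in the source, attach a *gain* and a *cost*:

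$$\Gamma(n,t)=n\log(1+t)+\sum_{j\ge0}\log(1+nta_j), \tag{6}$$

$$K(n,t)=\left[\frac1n\sum_{m=0}^{n-1}\frac1{\max\{U(t),w(m)\}}\right]^{-1}. \tag{7}$$

The gain measures the logarithmic amplification per pulse that a train of such pulses can produce. For large $t$, the cost turns out to be, within absolute constant factors, minus the logarithm of the largest probability that the pulse can have. We prove that (4) implies (2) for all signals obeying the three bounds *if and only if*

$$\lim_{\lambda\downarrow0}\ \sup_{n\ge1,\ t\ge1}\frac{\Gamma(n,\lambda t)}{K(n,t)}=0. \tag{8}$$

No joint moment condition, stationarity, or Markov structure is assumed.

### B. Earlier Work

The equivalence of (2) and (4) was proved for bounded $\varphi$-mixing signals in [2]. Filtered independent sources with a finite moment of $\exp(c\|\varepsilon_k\|^\rho)$ were treated in [3] for $\rho>2$ and in [1] for $\rho=2$. For state-space and Markov models, other sufficient conditions are given in [4] and [5]. For independent sources, our result lowers the exponent to $\rho=1$ for general filters and to $\rho=1/\beta$ for weights $j^{-\beta}$, and shows that neither value can be lowered.

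Li and Wu [6] recently gave a geometrically $\varphi$-mixing chain with Gaussian marginals for which the stationary LMS error has no positive moment. They also gave autoregressive examples with heavy-tailed innovations. Thus both dependence and memory can destroy moment stability. To our knowledge, the boundary between such examples and the sufficient conditions has not been located.

The closest probabilistic results concern partial sums. Bryc and Dembo [7] proved a large deviation principle for stationary sequences with $\alpha(m)\ll\exp(-m(\log m)^{1+\epsilon})$. Merlevède, Peligrad, and Rio proved Bernstein inequalities for bounded geometrically mixing sequences [8], and for tails $\exp(-t^\rho)$ and rates $\exp(-m^\gamma)$ with $1/\rho+1/\gamma>1$ [9]. The combination $1/\rho+1/\gamma$ therefore already occurs in [9].

From [7]–[9] we take the idea of splitting an index set recursively and discarding a gap at each split. Here the gaps are adapted to an arbitrary pattern of large values, which gives a bound in terms of an energy, as in potential theory. Our expansion over subsets follows [1, Lemma 5]. The signed measures in the counterexample are modeled on Shearer's construction [10], and their positivity is proved by an induction like that of the Lovász local lemma.

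## II. THE MAIN RESULTS

### A. Notations

1) We use the Euclidean and operator norms, and $\|X\|_p=(E\|X\|^p)^{1/p}$. The letters $c,C$ denote positive constants that may change from line to line.

2) The coefficient $\alpha(m)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $k$, all $A\in\sigma(\varepsilon_i,i\le k)$, and all $B\in\sigma(\varepsilon_i,i\ge k+m)$. Using $|P(B|A)-P(B)|$ instead defines $\varphi(m)\ge\alpha(m)$.

3) Throughout, the triple $(a,U,w)$ is as follows:

- $a_0\ge a_1\ge\cdots\ge0$, with $0<\bar a:=\sum_{j\ge0}a_j<\infty$;
- $U:[1,\infty)\to(0,\infty)$ is nondecreasing and tends to infinity;
- $w:\{0,1,\dots\}\to[0,\infty]$ is nondecreasing, with $w(0)=0$.

The class $\mathcal C(a,U,w)$ consists of all signals (3), of any dimension and with almost surely convergent series, that satisfy the three bounds of Section I for all $k,j$, all $t\ge1$, and all $m\ge1$.

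4) Put

$$G(z)=\sum_{j\ge0}\log(1+a_jz),\qquad H_n(u)=\sum_{m=0}^{n-1}\frac1{\max\{u,w(m)\}},\qquad H=H_\infty .$$

Either $H\equiv\infty$, or $H$ is finite and $H(u)\to0$ as $u\to\infty$. The supremum in (8) is

$$\Theta(\lambda)=\sup_{n,t\ge1}\Big[\log(1+\lambda t)+\frac{G(\lambda nt)}n\Big]H_n(U(t)). \tag{9}$$

It is nondecreasing in $\lambda$, and we write $\Theta_0\in[0,\infty]$ for its limit at zero. Note that

$$\Gamma(n,\lambda t)/K(n,t)\le(1+\bar a)\lambda tH(U(t)). \tag{10}$$

### B. The Main Results

**Theorem 1:**

1) If $\Theta_0=0$, a signal in $\mathcal C(a,U,w)$ is stabilizing if and only if it satisfies (4).

2) If $\Theta_0>0$, the class contains a nonstationary scalar signal $\phi_k=1+\sum_{j\ge0}a_j\varepsilon_{k-j}\ge1$ such that

$$\sup_{l\ge k\ge1}E|\Phi_\mu(l,k)|^p=\infty\quad\text{for every }\mu>0\text{ and every }p>C_a/\Theta_0 .$$

Here $C_a$ depends only on $a$. If $\Theta_0=\infty$, this covers every $p>0$.

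The proof occupies Section IV.

*Remark 1:* The condition $\Theta_0=0$ is unchanged if $a$, $U$, or $w$ is multiplied by a positive constant. A source with $\sup_kE\exp(c\|\varepsilon_k\|^\rho)<\infty$ obeys the tail bound with $U(t)=t^\rho$ once a constant factor is moved into the filter.

**Corollary 1:** Let $a_j=(1+j)^{-\beta}$, $U(t)=t^\rho$, and $w(m)=m^\gamma$, where $\beta>1$ and $\rho,\gamma>0$. Then $\Theta_0=0$ if

$$\gamma>1\quad\text{and}\quad\frac1\rho+\frac1\gamma\le\beta, \tag{11}$$

and $\Theta_0=\infty$ otherwise.

*Proof:* If $\gamma\le1$, then $H\equiv\infty$. Let $\gamma>1$ and $n_t=t^{\rho/\gamma}$, so that $H_n(U(t))\asymp t^{-\rho}\min\{n,n_t\}$. The first term in (9) contributes at most $Ct^{-\rho(1-1/\gamma)}\log(1+\lambda t)$, which tends to zero uniformly in $t$.

Since $G$ is increasing and concave, the supremum over $n$ of the second contribution is of order $t^{-\rho}G(\lambda tn_t)$. Finally, $G(z)\le Cz^{1/\beta}$ for $z>0$, and $G(z)\ge cz^{1/\beta}$ for $z\ge1$. So the outcome is decided by whether $(1+\rho/\gamma)/\beta\le\rho$. $\square$

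*Remark 2:* When (11) fails, the counterexample can be chosen with $\varphi(m)\le\exp(-m^\gamma)$; see Section IV-C. Hence (11) is also the exact condition for $\varphi$-mixing sources.

The next result covers all the filters of [1], including those with no summable monotone bound.

**Corollary 2:** Fix the tail bound $U$ and the mixing bound $w$. Conditions (2) and (4) are equivalent for all signals (3) whose source obeys these bounds if and only if

$$\sup_{t\ge1}\ \sum_{m=0}^\infty\frac t{\max\{U(t),w(m)\}}<\infty. \tag{12}$$

For $U(t)=t^2$, this means $\liminf_{m\to\infty}w(m)/m^2>0$.

This is proved in Section IV-C.

**Corollary 3:**

1) If $w(m)=\infty$ for large $m$, as for independent or $M$-dependent sources, then $\Theta_0=0$ if and only if $\sup_{t\ge1}G(\lambda t)/U(t)\to0$ as $\lambda\to0$.

2) If $U(t)=t^2$ and $a_j=\vartheta^j$ with $0<\vartheta<1$, then $\Theta_0=0$ if and only if $H(u)\log u\to0$ as $u\to\infty$. For $w(m)=m\log^\kappa(1+m)$ with $\kappa>0$, this means $\kappa>2$.

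*Proof:* In case 1), $H_n(u)\asymp1/u$, $G(nz)/n\le G(z)$, and $\log(1+z)\le CG(z)$.

In case 2), we may assume that $H$ is finite. By (10), bounded values of $t$ contribute $O(\lambda)$ to (9). From $G(z)\le C\log^2(2+z)$ and $H_n(u)\le n/u$ we get

$$n^{-1}G(nt)H_n(t^2)\le C[H(t^2)+t^{-2}\log^2(2+t)]\to0\quad\text{as } t\to\infty.$$

Only $\log(1+\lambda t)H(t^2)$ remains. In the example, $H\equiv\infty$ for $\kappa\le1$, and $H(u)\asymp(\log u)^{1-\kappa}$ as $u\to\infty$ for $\kappa>1$. $\square$

## III. PERFORMANCE OF ADAPTIVE TRACKING

Suppose that $y_k=\phi_k^Tx_k^*+v_k$, and put $\Delta_k=x_k^*-x_{k-1}^*$ and $\tilde x_k=x_k-x_k^*$. Then

$$\tilde x_{l+1}=\Phi_\mu(l,0)\tilde x_1+\sum_{k=1}^l\Phi_\mu(l,k)(\mu\phi_kv_k-\Delta_{k+1}). \tag{13}$$

Condition (8) also decides whether the tracking error has bounded moments. Part 1) below is the counterpart of [1, Th. 3].

**Theorem 2:**

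1) Let $\Theta_0=0$, let $\{\phi_k\}\in\mathcal C(a,U,w)$ satisfy (4), and let $1\le p<r$. For all small $\mu$ and all $l\ge0$,

$$\|\tilde x_{l+1}\|_p\le C\Big(e^{-c\mu l}\|\tilde x_1\|_r+\sup_k\|v_k\|_r+\mu^{-1}\sup_k\|\Delta_k\|_r\Big).$$

2) Let $\Theta_0>0$ and take the signal of Theorem 1, part 2). Let $\tilde x_1=0$ and $v_k=0$. Let the $\Delta_k$ be independent, uniform on $\{-\sigma,\sigma\}$ with $\sigma>0$, and independent of the signal. Then $\sup_l\|\tilde x_l\|_p=\infty$ for every $\mu>0$ and every $p\ge1$ with $p>C_a/\Theta_0$.

*Proof:* In part 1), all moments of $\phi_k$ are bounded, by (20) below. Apply Hölder's inequality and (2) to each term of (13). In part 2), conditioning on the signal and on $\Delta_{k+1}$ gives $\|\tilde x_{l+1}\|_p\ge\sigma\|\Phi_\mu(l,k)\|_p$. $\square$

In particular, outside the region (11), the mean-square tracking error can be unbounded for every step-size.

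## IV. PROOF OF THEOREM 1 AND COROLLARY 2

### A. Proof of Theorem 1, Part 1)

We need three lemmas. The first bounds the probability of an arbitrary pattern of rare events. For weights $\nu_k$, write $\nu(S)=\sum_{k\in S}\nu_k$.

**Lemma 1:** Let $\{\varepsilon_k\}$ be any sequence with $\alpha(m)\le e^{-w(m)}$. For $k$ in a finite set $S$, let $E_k\in\sigma(\varepsilon_k)$ satisfy $P(E_k)\le e^{-u_k}$, where $3\le u_k<\infty$. Put $\kappa_{kl}=\max\{u_k,u_l,w(|k-l|)\}$. If $\nu_k\ge0$ and $\theta>0$ satisfy $\sum_{k,l\in S}\nu_k\nu_l/\kappa_{kl}\le\theta\nu(S)$, then

$$P\Big(\bigcap_{k\in S}E_k\Big)\le\exp\Big(-\frac{\nu(S)}{64\theta}\Big). \tag{14}$$

In particular, if $H$ is finite,

$$P\Big(\bigcap_{k\in S}E_k\Big)\le\prod_{k\in S}\exp\Big(-\frac1{256H(u_k)}\Big). \tag{15}$$

*Proof:* For arbitrary nonnegative weights define

$$F(S)=\nu(S)-16\sum_{k,l\in S}\nu_k\nu_l\Big(\frac1{\kappa_{kl}}-\frac3{8\nu(S)}\Big)_+,$$

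with $F(S)=0$ if $\nu(S)=0$. We show by induction on $|S|$ that, for nonempty $S$,

$$P\Big(\bigcap_{k\in S}E_k\Big)\le\tfrac12e^{-F(S)}. \tag{16}$$

Let $x=\nu(S)\ge F(S)$. If some $u_k\ge2x$, then $P(E_k)\le e^{-3/2}e^{-x}$ and (16) holds. Assume therefore that all $u_k<2x$, so that $x>3/2$.

Call $k\in S$ central if the points on its left and the points on its right each have total weight at most $3x/4$. The central points have total weight at least $x/2$. By averaging, there is a central point $k_0$ for which $D=\{l\in S:w(|l-k_0|)<2x\}$ satisfies

$$\nu(D)\le\frac2x\sum_{\kappa_{kl}<2x}\nu_k\nu_l. \tag{17}$$

Note that $k_0\in D$. Let $S_1$ and $S_2$ be the parts of $S\setminus D$ to the left and right of $k_0$.

Since $\nu(S_i)\le3x/4$, a pair has coefficient at most $(1/\kappa_{kl}-1/(2x))_+$ in the sum defining $F(S_i)$. This never exceeds its coefficient in $F(S)$, and it is smaller by $1/(8x)$ when $\kappa_{kl}<2x$. Thus (17) gives

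$$F(S)\le F(S_1)+F(S_2).$$

If both parts are nonempty, their distance $m$ satisfies $w(m)\ge2x$. Hence

$$P\Big(\bigcap_{k\in S}E_k\Big)\le\tfrac14e^{-F(S_1)-F(S_2)}+e^{-2x}\le\tfrac14e^{-F(S)}+\tfrac14e^{-x}.$$

If just one part is nonempty, apply the induction hypothesis to it. If both are empty, then $F(S)\le0$ and $P(E_{k_0})\le1/2$. This proves (16).

Applying (16) to the weights $\nu_k/(32\theta)$ gives (14). For (15), take $\nu_k=1/H(u_k)$, which is nondecreasing in $u_k$. Then

$$\sum_{k,l}\frac{\nu_k\nu_l}{\kappa_{kl}}\le2\sum_k\nu_k^2\sum_{l:\,u_l\le u_k}\frac1{\max\{u_k,w(|k-l|)\}}\le4\nu(S).\qquad\square$$

We shall choose $\nu_k$ to be the share of the total amplification that is due to time $k$. It is convenient to enlarge the filter first.

For $s=1,2,4,\dots$, let $Q_s(k)$ be the integer interval $[qs,(q+1)s)$, $q\in\mathbb Z$, that contains $k$. For such a dyadic interval $Q$, let $\hat Q$ be its union with its two neighbors of the same length. Define $b(i,k)=a_{\lfloor s/2\rfloor}$, where $s$ is the smallest scale with $i\in\hat Q_s(k)$. Then $|i-k|<2s$, and $|i-k|>s/2$ if $s\ge2$. Therefore

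$$a_{|i-k|}\le b(i,k)\le a_{\lfloor|i-k|/4\rfloor}. \tag{18}$$

It follows that the row and column sums of $b$ are at most $8\bar a$, and that $\sum_i\log(1+zb(i,k))\le8G(z)$. Moreover, if $Q$ is dyadic and $i\notin\hat Q$, then $b(i,k)$ is the same for all $k\in Q$.

Given finite sets $W,S\subset\mathbb Z$, heights $t_k\ge1$ for $k\in S$, and $\lambda>0$, put

$$f_i=\lambda\sum_{k\in S}b(i,k)t_k,\qquad\psi_i=\frac{\log(1+f_i)}{f_i},\qquad\nu_k=\lambda t_k\sum_{i\in W}b(i,k)\psi_i, \tag{19}$$

with $\psi_i=1$ if $f_i=0$. Then $\nu(S)=\sum_{i\in W}\log(1+f_i)$. Because $\log(1+f)/f$ is decreasing, $f\psi_i\le\log(1+f)$ whenever $0\le f\le f_i$.

The next lemma is the reason why only rectangular pulses need to be tested.

**Lemma 2:** Let $\Theta(\lambda)<\infty$ and $u_k=U(t_k)$. The weights (19) satisfy

$$\sum_{k,l\in S}\frac{\nu_k\nu_l}{\kappa_{kl}}\le C_1\Theta(\lambda)\nu(S),$$

where $C_1$ depends only on $\bar a$.

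*Proof:* Let $m(x)$ be the number of $m\ge0$ with $w(m)\le x$. It is finite because $H$ is finite, and

$$\int_u^\infty\min\{m(x),n\}\frac{dx}{x^2}=H_n(u),\qquad1\le n\le\infty.$$

Let $s(x)$ be the power of two in $[m(x),2m(x))$, and let $S_x=\{k\in S:u_k\le x\}$. If $\kappa_{kl}\le x$, then $k$ and $l$ belong to $S_x$ and lie in equal or adjacent dyadic intervals of length $s(x)$. Hence

$$\sum_{k,l}\frac{\nu_k\nu_l}{\kappa_{kl}}\le3\int_0^\infty\sum_{|Q|=s(x)}\nu(Q\cap S_x)^2\,\frac{dx}{x^2}.$$

For $k\in Q$, split the sum defining $\nu_k$ according to whether $i\in\hat Q$. This gives $\nu_k=\nu_k'+\lambda t_k\Lambda_Q$, where

$$\Lambda_Q=\sum_{i\in W\setminus\hat Q}b(i,k)\psi_i$$

does not depend on $k\in Q$. At the price of a factor two, we may treat the two parts separately. In each square we sum over $k$ and over $l$ with $t_l\le t_k$, at the price of another factor two.

*Near part.* The points $l$ with $t_l\le t_k$ contribute at most $8\bar a\lambda t_k$ to each $f_i$. Thus

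$$\sum_{l\in Q\cap S,\ t_l\le t_k}\nu_l'\le|\hat Q|\log(1+8\bar a\lambda t_k)\le Cm(x)\log(1+\lambda t_k).$$

Multiply by $\nu_k\ge\nu_k'$ and integrate over $x\ge u_k$. The result is at most

$$C\nu_k\log(1+\lambda t_k)H(u_k)\le C\Theta(\lambda)\nu_k.$$

*Far part.* Fix $k$. With $Q=Q_{s(x)}(k)$, put

$$\Lambda(x)=\Lambda_Q,\qquad z(x)=\lambda\sum_{l\in Q\cap S,\ t_l\le t_k}t_l.$$

We must bound $\lambda t_k\int_{u_k}^\infty\Lambda(x)^2z(x)x^{-2}dx$. For $i\notin\hat Q$ we have $f_i\ge b(i,k)z(x)$, so

$$\Lambda(x)z(x)\le8G(z(x)).$$

For $\ell>0$, let $X_\ell=\{x\ge u_k:\Lambda(x)\ge\ell\}$. If this set is nonempty, let $z^*\ge\lambda t_k$ be the largest of the finitely many values of $z$ on it, and put $n=\lceil z^*/(\lambda t_k)\rceil$. Then

$$\ell\le\frac{8G(z^*)}{z^*}\le\frac{16G(\lambda nt_k)}{\lambda nt_k},\qquad z(x)\le2\lambda t_k\min\{m(x),n\}\quad\text{on }X_\ell.$$

Consequently,

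$$\ell\int_{X_\ell}z(x)\frac{dx}{x^2}\le32\,\frac{G(\lambda nt_k)}nH_n(u_k)\le32\Theta(\lambda).$$

Now $\Lambda(x)^2=\int_0^{\Lambda(x)}2\ell\,d\ell$ and $\Lambda(x)\le\nu_k/(\lambda t_k)$. Integration in $\ell$ bounds the required quantity by $64\Theta(\lambda)\nu_k$. Summing both parts over $k$ proves the lemma. $\square$

From now on in this subsection, $\Theta_0=0$. Then $H$ is finite. For every $\lambda$ we have $\limsup_{t\to\infty}H(U(t))\log t\le\Theta(\lambda)$. Together with $H(u)\ge1/u$, this gives

$$H(U(t))\log t\to0,\qquad U(t)/\log t\to\infty. \tag{20}$$

So all moments of $\varepsilon_k$ and $\phi_k$ are bounded uniformly in $k$. Define

$$Y_i^L=\sum_ka_{|i-k|}\|\varepsilon_k\|\,1\{\|\varepsilon_k\|\ge L\}.$$

**Lemma 3:** For each $q\ge1$ there are $\lambda\in(0,1]$ and $L_0\ge1$ such that, for all $L\ge L_0$ and all finite $W$,

$$E\prod_{i\in W}(1+\lambda Y_i^L/2)^q\le\exp(16q\bar aL^{-3}|W|).$$

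*Proof:* Choose $\lambda$ with $128qC_1\Theta(\lambda)\le1$. By (20), choose $L_0$ so that $U(t)\ge3$ and $1/(256H(U(t)))\ge8\log t$ for $t\ge L_0$.

Let $t_k\ge L_0$ for $k\in S$. By Lemma 2 and (14), the probability that $\|\varepsilon_k\|\ge t_k$ for all $k\in S$ is at most $e^{-2q\nu(S)}$. By (15), it is also at most $\prod t_k^{-8}$. The geometric mean gives

$$P(\|\varepsilon_k\|\ge t_k,\ k\in S)\le e^{-q\nu(S)}\prod_{k\in S}t_k^{-4}. \tag{21}$$

Fix $N$ and let $S^*=\{k:|k|\le N,\ \|\varepsilon_k\|\ge L\}$. For $k\in S^*$, choose $t_k\in\{L,2L,4L,\dots\}$ with $t_k\le\|\varepsilon_k\|<2t_k$. For $S\subset S^*$, denote the weights (19) by $\nu^S$.

Removing points increases each $\psi_i$. So for $k\in S$,

$$\nu_k^{S^*}\le\nu_k^S\le t_k\bar b_k,\qquad\bar b_k:=\sum_{i\in W}b(i,k).$$

Using $e^x-1\le xe^x$, we obtain

$$e^{q\nu^{S^*}(S^*)}=\sum_{S\subset S^*}\prod_{k\in S}\big(e^{q\nu_k^{S^*}}-1\big)\le\sum_{S\subset S^*}e^{q\nu^S(S)}\prod_{k\in S}qt_k\bar b_k.$$

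Take expectations, summing over deterministic sets $S$ and heights $t_k$. By (21), the result is at most

$$\prod_k(1+2q\bar b_kL^{-3})\le\exp(16q\bar aL^{-3}|W|).$$

By (18), the $f_i$ associated with $S^*$ dominates the part of $\lambda Y_i^L/2$ that comes from $|k|\le N$. Monotone convergence finishes the proof. $\square$

*Sufficiency of (4):* We first find many blocks on which the product contracts. Take $\lambda$ from Lemma 3 with $q=1$, and put

$$V_i=\log(1+\lambda Y_i^L/2),\qquad\bar\phi_i=\xi_i+\sum_{|j|\le J}A(i,j)\varepsilon_{i-j}1\{\|\varepsilon_{i-j}\|<L\}.$$

Choose $J=J(L)$ so that $2L\sum_{j>J}a_j\le1/L$. Then $\|\bar\phi_i\|\le CL$ and $\|\phi_i-\bar\phi_i\|\le Y_i^L+1/L$. For every unit vector $x$,

$$(x^T\phi_i)^2\ge\tfrac12(x^T\bar\phi_i)^2-C_2L^2V_i-2L^{-2}, \tag{22}$$

with $C_2$ independent of $L$. Indeed, if $Y_i^L\le1$, this follows from $(Y_i^L)^2\le CV_i$. If $Y_i^L>1$, the right side is negative for large $C_2$.

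Let $\delta_1=\delta/(4h)$. Fix $L\ge L_0$ so large that

$$C_2L^{-1/2}+2L^{-2}\le\delta_1/4,\qquad16\bar aL^{-3}\le L^{-5/2}/8,$$

and $\{\bar\phi_i\}$ satisfies (4) with $\delta/2$. The last requirement can be met because $\sup_i\|\phi_i-\bar\phi_i\|_2\to0$ as $L\to\infty$.

Let $T\ge2J$ be a positive multiple of $h$. Divide $(k,l]$ into $N=\lfloor(l-k)/T\rfloor$ blocks of length $T$ and a remainder. Call a block *good* if the sums over it satisfy

$$\text{(a)}\ \ \sum\bar\phi_i\bar\phi_i^T\ge\delta_1TI,\qquad\text{(b)}\ \ \sum V_i\le L^{-5/2}T.$$

Choose $u\ge3$ with $2048H(u)\le1$. The sum in (a) has mean at least $2\delta_1TI$. Its terms are bounded, and their entries have covariances $O(\alpha(m-2J))$ at lag $m>2J$. By Chebyshev's inequality, we can fix $T$ so that (a) fails with probability at most $e^{-u}$ for every block.

The indicators of these failures have mixing coefficients at most $e^{-w(m-1)}$. For this rate, $H(u)$ is replaced by $1/u+H(u)\le2H(u)$. By (15) and a union bound, (a) fails in at least $N/4$ blocks with probability at most $2^Ne^{-N}$. By Lemma 3 and Markov's inequality, (b) fails in at least $N/4$ blocks with probability at most $\exp(-L^{-5/2}TN/8)$. Thus the number $N_g$ of good blocks satisfies

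$$P(N_g<N/2)\le2e^{-cN}. \tag{23}$$

On a good block, (b) bounds all $\|\phi_i\|$ by a constant, and (22) gives $\sum\phi_i\phi_i^T\ge\delta_1TI/4$. The block product equals $I-\mu\sum\phi_i\phi_i^T+O(\mu^2)$, so its norm is at most $e^{-c\mu}$ for small $\mu$.

For the remaining factors, take $\lambda'$ from Lemma 3 with $q=4p$, and put $L'=1/(4\bar a\sqrt\mu)$. For small $\mu$ we have $\sqrt\mu\|\phi_i\|\le1+\lambda'Y_i^{L'}/2$. Since $\|I-\mu\phi_i\phi_i^T\|\le\max\{1,\mu\|\phi_i\|^2\}$,

$$\|\Phi_\mu(l,k)\|\le e^{-c\mu N_g}\prod_{i=k+1}^l(1+\lambda'Y_i^{L'}/2)^2.$$

The Schwarz inequality, (23), and Lemma 3 now give

$$\|\Phi_\mu(l,k)\|_p\le\big[e^{-c\mu N/2}+(2e^{-cN})^{1/(2p)}\big]\exp\big(C\mu^{3/2}(l-k)\big).$$

This implies (2) for small $\mu$.

*Necessity of (4):* By (2), we can fix $\mu$ and $h$ with $E\|\Phi_\mu(k+h,k)\|\le1/2$ for all $k$. For a unit vector $x$,

$$x-\Phi_\mu(k+h,k)x=\mu\sum_{i=k+1}^{k+h}\Phi_\mu(k+h,i)\phi_i\,(\phi_i^Tx).$$

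The moments of $\phi_i$ are bounded, so the Schwarz inequality yields $1/4\le C\sum_iE(\phi_i^Tx)^2$, uniformly in $k$ and $x$. This is (4). $\square$

### B. Proof of Theorem 1, Part 2)

We must produce a pulse with probability at least $e^{-CK(n,t)}$. To do so, we add to a product law signed corrections that favor long runs of ones. Each correction vanishes as soon as a sufficiently long gap is left unobserved.

**Lemma 4:** There is an absolute constant $r^*$ with the following property. Let $r_0\ge\cdots\ge r_J>0$ with $r_0\ge r^*$, and let $\mathcal J\subset\{1,\dots,J\}$. Suppose that $r_j=r_{j-1}$ for $j\notin\mathcal J$, and that for $j\in\mathcal J$ there is an integer $k_j$ with

$$2\le k_j\le4^j,\qquad r_{j-1}-r_j\le r_j/(30k_j).$$

Then for every $N$ there are $\{0,1\}$-valued variables $Z_1,\dots,Z_N$ such that

$$P(Z_k=1)=2e^{-r_0},\qquad P(Z_1=\cdots=Z_N=1)\ge e^{-r_J(N+2^J)},$$

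$$\alpha_Z(m)\le\max_{j\in\mathcal J,\ 2^{j+1}>m}\exp(-k_j2^jr_j/2),$$

where an empty maximum is zero.

*Proof:* Put

$$g_j=2^j,\qquad\omega_j=g_jr_j,\qquad L_j=k_jg_j\le8^j,\qquad c_j=\sum_{i\in\mathcal J,\ i\le j}L_i(r_{i-1}-r_i).$$

The hypotheses give $\omega_j\ge\frac32\omega_{j-1}$. Hence $\omega_j\ge(3/2)^jr^*$ and $c_j\le\frac1{30}\sum_{i\le j}\omega_i\le\omega_j/10$.

*Construction.* Juxtaposition will denote the product of measures on consecutive coordinates. Let $e_n$ be the point mass at the word of $n$ ones, and let $\pi$ be the Bernoulli law with mean $2e^{-r_0}$. A tile of type zero has length one and carries $\pi$. A tile of type $j\in\mathcal J$ has length $L_j$, consists of $k_j$ blocks of length $g_j$, and carries

$$\sigma_j=2e^{-r_jL_j}(e_{g_j}-P_{g_j})^{k_j}.$$

Here $P_n$ is the sum, over all tilings of $\{1,\dots,n\}$, of the product of the measures carried by the tiles, and $P_0=1$. Since $g_j<L_j$, this is a valid recursive definition. Inductively, each $P_n$ has total mass one, and each block factor of $\sigma_j$ has total mass zero.

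For $x,y\ge1$, sorting tilings by the tile that crosses the cut after $x$ gives

$$P_{x+y}=P_xP_y+\sum_{j\in\mathcal J}\ \sum_{\substack{s+s'=L_j\\1\le s\le x,\ 1\le s'\le y}}P_{x-s}\,\sigma_j\,P_{y-s'}. \tag{24}$$

*Positivity.* Let $D_n=2+8\sum_{j\in\mathcal J,\,L_j\le n}L_je^{2c_j}$. We prove by induction on $n$ that $P_n\ge0$ and

$$\tfrac12P_xP_y\le P_n\le D_nP_xP_y\quad(x+y=n),\qquad P_n\ge2e^{-r_jn}e_n\quad(\text{if }n=L_j). \tag{25}$$

The case $n=1$ is clear. If (25) holds for all lengths up to $m$, then

$$P_m\ge e^{-r_jm-c_j}e_m,\qquad0\le j\le J. \tag{26}$$

To see this, remove as many pieces of length $L_j$ as possible, continue with the lower types, and end with single sites. By (25), $P_m$ dominates the product of the measures $\frac12P_{\rm piece}$. A piece of type $i$ thus contributes $r_i$ per site to the negative exponent. The remainder after type $i$ is shorter than $L_i$, so charging it $r_{i-1}$ instead of $r_i$ adds at most $L_i(r_{i-1}-r_i)$. This gives (26).

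Assume (25) for lengths below $n$, and fix $s,s'\ge1$ with $s+s'=L_j\le n$. Expand $\sigma_j=\sum_B(-1)^{|B|}T_B$, where $B$ is the set of blocks that carry $P_{g_j}$. If $|B|=\ell$, then $T_B$ consists of $\ell$ such blocks and at most $\ell+1$ runs of ones. We bound it in three steps.

- Cut it after position $s$. If the cut splits a factor $P_{g_j}$, use (25), which loses a factor $D_{g_j}\le8^{j+1}e^{2c_j}$.
- Apply (26) to the resulting runs. There are at most $\ell+2$ of them, with total length $L_j-\ell g_j$.
- Merge the pieces on each side of the cut by (25). This takes at most $2\ell$ merges.

All lengths involved are below $n$. We obtain

$$T_\emptyset\le2e^{2c_j}P_sP_{s'},\qquad T_B\le2\cdot8^{j+1}e^{4c_j}\big(4e^{c_j-\omega_j}\big)^{|B|}P_sP_{s'}.$$

For large $r^*$, it follows that

$$\sum_{B\ne\emptyset}T_B\le128\cdot32^je^{5c_j-\omega_j}P_sP_{s'}\le e^{-\omega_j/4}P_sP_{s'}.$$

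Insert these bounds in (24), and use $P_{x-s}P_s\le2P_x$ and $P_{s'}P_{y-s'}\le2P_y$. The terms with $B\ne\emptyset$ have total absolute value at most

$$4\sum_jL_je^{-\omega_j/4}\,P_xP_y\le\tfrac12P_xP_y.$$

The terms with $B=\emptyset$ are nonnegative, and their sum is at most $(D_n-2)P_xP_y$. When $n=L_j$, one of them is $2e^{-r_jn}e_n$. This proves (25).

*Properties of the law.* Let $Z$ have law $P_N$. The bound for the run of ones follows from (26). Every tile of nonzero type has a block that avoids a given coordinate, so each marginal is $\pi$.

Finally, let $A$ depend on the coordinates up to $k$, and $B$ on those from $k+m$ on. Apply (24) with $x=k+\lfloor m/2\rfloor$. If $2g_j\le m$, the block of a crossing tile that contains $x$ lies strictly between $k$ and $k+m$. Such terms vanish on $A$, $B$, and $A\cap B$. The other crossing terms have total variation at most

$$R=\sum_{j\in\mathcal J,\ 2g_j>m}L_j2^{k_j+1}e^{-k_j\omega_j}.$$

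Since $A$ and $B$ are independent under $P_xP_{N-x}$, we get $\alpha_Z(m)\le3R$. For large $r^*$, the $j$th term of $3R$ is at most $2^{-j}e^{-k_j\omega_j/2}$. $\square$

**Lemma 5:** There is an absolute constant $C_3$ such that, for all $u\ge1$ and $n\ge1$, some $\{0,1\}$-valued variables $X_1,\dots,X_n$ satisfy

$$P(X_k=1)\le e^{-u},\qquad\alpha_X(m)\le e^{-w(m)},\qquad P(X_1=\cdots=X_n=1)\ge e^{-C_3n/H_n(u)}.$$

*Proof:* Write $\bar w(m)=\max\{u,w(m)\}$, and let $2^I\le n<2^{I+1}$. Put

$$b_0=1/u,\qquad b_j=2^j/\bar w(2^{j+1})\quad(1\le j\le I),\qquad B_j=b_0+\cdots+b_j.$$

Grouping terms dyadically shows that $H_n(u)\le4B_I$.

Let $i\le I$ be the last index with $b_i\ge B_i/200$; the index zero has this property. Put $s=2^i$, $J=I-i$, and

$$\mathcal J=\{1\le j\le J:b_{i+j}\ge2^{-j}B_i\},\qquad R_j=B_i+\sum_{l\in\mathcal J,\ l\le j}b_{i+l}.$$

Then $B_{i+j}\le2R_j$. By the choice of $i$, we have $b_{i+j}\le R_j/100$ for $j\ge1$, and so $R_j\le\frac{100}{99}R_{j-1}$. For a large absolute constant $D$, set

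$$r_j=\frac{Ds}{R_j},\qquad k_j=\Big\lfloor\frac{R_{j-1}}{30b_{i+j}}\Big\rfloor\quad(j\in\mathcal J).$$

For $j\in\mathcal J$ we have $3\le k_j\le4^j$ and $r_{j-1}-r_j=r_jb_{i+j}/R_{j-1}\le r_j/(30k_j)$. Moreover,

$$k_j2^jr_j\ge\frac D{100}\bar w(2^{j+1}s),\qquad r_0\ge\frac D{200}u,\qquad r_0\ge\frac D{200}\bar w(2s)\ \text{ if }i\ge1.$$

Apply Lemma 4 with $N=\lceil n/s\rceil$, and let $X_k=Z_{\lceil k/s\rceil}$. The marginal bound holds for large $D$. The run bound follows from $r_J(N+2^J)\le3Dn/R_J\le24Dn/H_n(u)$.

For $m\ge s$, we have $\alpha_X(m)\le\alpha_Z(\lfloor m/s\rfloor)\le e^{-w(m)}$, because $2^{j+1}>\lfloor m/s\rfloor$ implies $2^{j+1}s>m$. For $1\le m<s$, the past and the future share at most one variable $Z_l$. Replacing it by zero in the future event gives

$$\alpha_X(m)\le\alpha_Z(1)+4e^{-r_0}\le5e^{-D\bar w(2s)/200}\le e^{-w(m)}.\qquad\square$$

**Lemma 6:** There is $c_a>0$, depending only on $a$, with the following property. For $n\ge1$ and $v\ge1/\bar a$, there is an integer $s\ge n$ such that the periodic response

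$$f_i=v\sum_{j\ge0}a_j\,1\{(i-j)\bmod s<n\}$$

satisfies $\min_if_i\ge1$ and $\Sigma:=\sum_{i=0}^{s-1}\log(1+f_i)\ge c_a\Gamma(n,v)$.

*Proof:* The mean of $f$ is $v\bar an/s$, and $f$ is constant if $s=n$. Hence there is a largest $s\in\{n,2n,4n,\dots\}$ with $\min f\ge1$. With period $2s$, the response at every time is at least

$$nv\sum_{l\ge0}a_{3s+2sl}\ge\frac{nv}{2s}\sum_{j\ge3s}a_j.$$

By maximality, $nv\sum_{j\ge3s}a_j<2s$.

With period $s$, we have $f_j\ge va_0$ for $0\le j<n$ and $f_j\ge nva_j$ for $n\le j<s$. Using Jensen's inequality for the terms $j<n$, we get

$$G(nv)\le3\sum_{j<s}\log(1+nva_j)+2s\le3n\log(1+\bar av)+3\Sigma+2s.$$

It remains to note that $\Sigma\ge s\log2$ and $\Sigma\ge n\log(1+a_0v)$. $\square$

*Construction of the signal:* Let $\lambda_y=1/y$ for $y=1,2,\dots$, and let $\eta_y>0$ increase strictly to $\Theta_0$. There are $n_y,t_y$ such that

$$\Gamma_y:=\Gamma(n_y,\lambda_yt_y)\ge\eta_yK(n_y,t_y),\qquad\lambda_yt_y\to\infty. \tag{27}$$

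Indeed, if $H\equiv\infty$, take $t_y=y^2$ and $n_y$ large. Otherwise, choose any pairs satisfying the inequality. Then (10) forces first $t_y\to\infty$, and next $\lambda_yt_y\to\infty$. Discard finitely many $y$, so that $U(t_y)\ge1$ and $\lambda_yt_y\ge1/\bar a$.

For each $y$, take $s$ and $f$ from Lemma 6 with $n=n_y$ and $v=\lambda_yt_y$. Choose $N_y\ge1$ with $v\sum_{j>N_ys}a_j\le1/2$. The $y$th *epoch* consists of $2N_y$ periods of length $s$. In each period, the source equals $t_y(X_1,\dots,X_n)$ followed by zeros, where $X$ is a fresh independent copy of the vector in Lemma 5 with $u=U(t_y)$. Place the epochs consecutively from time one, and let $\varepsilon_k=0$ for $k\le0$.

The tail bound holds because $U$ is nondecreasing. At most one copy of $X$ meets both a given past and a given future. Conditioning on the other copies therefore gives the mixing bound. So $\phi_k=1+\sum_{j\ge0}a_j\varepsilon_{k-j}$ belongs to $\mathcal C(a,U,w)$.

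By (27), all copies of $X$ in epoch $y$ consist entirely of ones with probability at least $\exp(-2C_3N_y\Gamma_y/\eta_y)$. On this event, with time counted from the start of the epoch, $\phi_i\ge f_i/(2\lambda_y)$ throughout its second half. Once $12\lambda_y^2\le\mu$, we have there

$$|1-\mu\phi_i^2|\ge3f_i^2-1\ge1+f_i.$$

Thus the $p$th moment of the product over the second half is at least

$$\exp\{N_y\Gamma_y(pc_a-2C_3/\eta_y)\}.$$

Since $\Gamma_y\to\infty$, this tends to infinity whenever $p>2C_3/(c_a\Theta_0)$. $\square$

### C. Proof of Corollary 2 and Remark 2

*Sufficiency of (12):* Put $a_j=\sup_k\max\{\|A(k,j)\|,\|A(k,-j)\|\}$, which is summable but need not be monotone. Condition (12) implies (20) and the finiteness of $H$. Apart from these facts, Section IV-A uses $\Theta_0=0$ and the monotonicity of $a$ only to construct $b$ and obtain (21).

Take instead $b(i,k)=a_{|i-k|}$, so that $\nu(S)\le2\bar a\lambda\sum t_k$. By (15) and (12), the left side of (21) is at most $\exp(-c\sum t_k)$. Hence (21) holds for small $\lambda$ and large $L_0$, and the rest of the proof applies.

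*Necessity of (12):* If (12) fails, choose $t_y,n_y$ with $t_yH_{n_y}(U(t_y))\ge4^y$, and integers $N_y\ge n_yt_y$. The sequence

$$a_j=\sum_{y\ge1}2^{-y}N_y^{-1}1\{j<N_y\}$$

is nonincreasing and summable. For $\lambda\le1$ it satisfies $G(\lambda n_yt_y)\ge2^{-y-1}\lambda n_yt_y$. Thus $\Theta_0=\infty$, and Theorem 1 supplies a counterexample.

Now let $U(t)=t^2$. If $w(m)\ge cm^2$ for large $m$, then $H(t^2)=O(1/t)$. Conversely, if $w(m)$ is finite, the choice $t=\max\{1,\sqrt{w(m)}\}$ gives $tH(t^2)\ge m/t$. This proves the last assertion of Corollary 2. $\square$

*Proof of Remark 2:* Replace the vector of Lemma 5 by a Markov chain with absorbing state zero and

$$P(X_1=1)=e^{-u},\qquad P(X_{k+1}=1\mid X_k=1)=e^{-r},$$

where $u=t^\rho$ and $r=\max\{1,n^{\gamma-1}\}$. Given any past, the chain is zero from $m$ steps ahead onward with probability at least $1-e^{-rm}$. So $\varphi(m)\le e^{-rm}\le\exp(-m^\gamma)$ for $m<n$, and $\varphi(m)=0$ for $m\ge n$. Concatenating independent copies preserves these bounds.

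The full pulse has probability at least $e^{-(u+rn)}$. Take $n=\lceil u\rceil$ if $\gamma\le1$, and $n=\lfloor u^{1/\gamma}\rfloor$ if $\gamma>1$. When (11) fails, $\Gamma(n,\lambda t)/(u+rn)\to\infty$ as $t\to\infty$, for every $\lambda>0$. The construction of the signal therefore goes through with $\eta_y\to\infty$. $\square$

## V. CONCLUDING REMARKS

The results can be summarized in three points.

1) For classes given by monotone bounds on the tail, the strong mixing rate, and the filter, the pulse test (8) decides whether persistent excitation implies exponential stability of LMS in every $L_p$.

2) For power laws, the trade-off is $1/\rho+1/\gamma\le\beta$ with $\gamma>1$. The boundary $1/\rho+1/\gamma=\beta$ is stable, and the same region applies to $\varphi$-mixing sources.

3) With Gaussian tails and no joint moment condition, the mixing rate needed for all the filters of [1] is $\exp(-cm^2)$.

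The necessity statements concern whole classes, so an individual signal in a class that fails (8) may still be stabilizing. In particular, [1, Th. 2] covers slowly $\varphi$-mixing sources under the joint condition (5), and is not contained in Theorem 1. We have not determined the exact criterion for stationary signals alone, or for general $\varphi$-mixing rates beyond power laws.
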